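# A Cube-Root Lower Bound for Warm-Started Decentralized Actor Critic on Completely Mixed Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized actor critic algorithm of Guo et al. (2021), player 2 answers each update of player 1 with an inner loop that resumes from its previous policy. We ask how much a longer inner loop can achieve. We consider finite discounted games with a unique, completely mixed minimax equilibrium. The policies are tabular and randomly initialized, the Bellman operators are exact, and the inner-loop lengths are fixed in advance and at most $T$. In every such game, the total optimality gap after $K$ iterations is $\Omega(KT^{-1/3})$ with any prescribed probability below one. This holds for step sizes up to $(KT)^{-1/2}$, and up to $K^{-1/2}$ if the critics are exact. Under the same conditions, an average gap of $\epsilon$ forces player 2 to give some action probability $e^{-\Omega(1/\epsilon)}$. When the transitions do not depend on the actions, both bounds hold for every step size. In that case a slowly lengthening inner loop attains both, for step size $K^{-1/2}$ and $T\le K^{1/6}$.

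## 1. Introduction

Competitive reinforcement learning is commonly modeled by zero-sum stochastic games (Shapley, 1953). In a decentralized algorithm, each player keeps its own policy and critic and never sees the other player's actions. Guo et al. (2021) proposed such an algorithm. Player 1 takes one KL-regularized step, and player 2 then takes $T$ steps meant to approximate a best response. For $T=1$, they bound the total optimality gap of player 1 by $O(\sqrt K)$.

Their approximation assumption removes the interaction between the players (see §4). Once the players interact, the natural remedy is a longer inner loop. In this paper, we show that this remedy is limited by a cube root, however the loop lengths are scheduled in advance.

The obstacle is the warm start. Informally, the algorithm cannot compress volume in the space of logits. Confining player 1 to within $\epsilon$ of equilibrium therefore spreads the logits of player 2 over a range $1/\epsilon$. To hold player 1 in place, player 2 must cross that range in time $\epsilon$, but it moves at speed only $T\epsilon$. Hence $T\gtrsim\epsilon^{-3}$.

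**Contribution.** Our results concern tabular games with a unique, completely mixed equilibrium, random initial logits, and predetermined loop lengths.

1. Under the step-size conditions of Assumption 4.3, the total gap is $\Omega(KT^{-1/3})$ in every such game. With the parameters of Guo et al. (2021), it is linear in $K$. With their step size and exact critics, a gap of $O(\sqrt K)$ requires $T=\Omega(K^{3/2})$.
2. Under the same conditions, keeping all action probabilities of player 2 above $\lambda$ costs a total gap of $\Omega(K/\log(1/\lambda))$.
3. One explicit schedule attains both bounds in every such game with action-independent transitions, for $T\le K^{1/6}$. We do not prove a matching upper bound for action-dependent transitions.

**Related work.** With fixed learning rates, exponential weights cycles or diverges in zero-sum matrix games (Mertikopoulos et al., 2018; Bailey & Piliouras, 2018). Volume arguments against convergence appear in Cheung & Piliouras (2019) and Flokas et al. (2020), and for game trees in Pérolat et al. (2021).

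Two works are closest to ours. Geng et al. (2026) show that unregularized actor critic dynamics in stochastic games preserve volume weighted by $\det(I-\gamma P^\pi)$. We use their identity and extend it, up to a bounded factor, to discrete inner loops with lagging critics. Feng et al. (2024) prove a Heisenberg-type inequality for follow-the-regularized-leader in matrix games. These results limit the joint concentration of the dynamics. They do not give the accuracy that one player can reach when the other is faster, and our upper bound shows that this accuracy does improve with $T$. For projected policy gradient, Daskalakis et al. (2020) obtain one-sided guarantees from a fixed ratio of step sizes. Projection is not injective, so our argument does not apply there.

Our upper bound borrows the ideas of adiabatic invariance and the virial identity from mechanics (Arnold, 1989). A similar energy balance governs weakly damped inertial methods (Attouch et al., 2019). We also use a modified energy, as Wibisono et al. (2022) do for alternating mirror descent.

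**Notations.** Let $Z=\{z\in\mathbb R^n:\mathbf 1^\top z=0\}$, and let $\Pi$ be the orthogonal projection onto $Z$, applied state by state. The constants $c,C>0$, and those in $O(\cdot)$, may change from line to line. They depend only on the game and on the initialization in Assumption 4.2. They never depend on $K$, $T$, $\beta$, $m$ or the schedule.

## 2. Background

The game has a finite state space $\mathcal S$, $n\ge2$ actions for each player, a transition kernel $P$, a reward $r$, and a discount factor $\gamma\in[0,1)$. Player 1 maximizes with policy $x$, and player 2 minimizes with policy $y$. For $V\in\mathbb R^{\mathcal S}$, define the matrices

$$M_V(s)_{ab}=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V(s').$$

A pair $\pi=(x,y)$ has state transition matrix $P^\pi$. Its value solves $V^\pi(s)=x(s)^\top M_{V^\pi}(s)y(s)$.

### 2.1. Bellman Operators

Write $x\cdot q$ for the function $s\mapsto x(s)^\top q(s)$. Each player's Bellman operator averages out the opponent's action:

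$$\mathbb T^1_\pi q=M_{x\cdot q}\,y,\qquad \mathbb T^2_\pi q=M_{y\cdot q}^\top\,x.$$

These are affine $\gamma$-contractions in the supremum norm. Their fixed points are $Q^1=M_{V^\pi}y$ and $Q^2=M_{V^\pi}^\top x$.

### 2.2. Minimax Equilibrium

Let $V^*$ be the minimax value and let $M_*=M_{V^*}$. The optimality gap and total optimality gap are

$$\ell(x)=\big\|V^*-\min_yV^{x,y}\big\|_\infty,\qquad \mathcal L(K)=\sum_{k=0}^{K-1}\ell(x_k).$$

Guo et al. (2021) instead average the action-value gap under a distribution $\rho$. The two gaps agree up to constant factors if $\gamma>0$ and every state has positive probability one step after $\rho$.

## 3. Algorithm

We write $x=\operatorname{softmax}(u)$ and $y=\operatorname{softmax}(v)$, with centered logits $\theta=(u,v)\in\Theta=Z^{\mathcal S}\times Z^{\mathcal S}$. Each factor has dimension $d=|\mathcal S|(n-1)$. Let $\beta$ be the KL regularization parameter, so the step size is $\eta=1/\beta$. Let $m\in\{1,2,\dots,\infty\}$ be the number of Bellman backups, where $m=\infty$ means exact evaluation.

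**Algorithm 1** (Decentralized actor critic with a warm-started inner loop). For $k=0,1,\dots,K-1$:

1. Set $u\leftarrow u+\eta\Pi q^1$.
2. Repeat $T_k$ times: set $v\leftarrow v-\eta\Pi q^2$, and then $q^2\leftarrow(\mathbb T^2_\pi)^mq^2$.
3. Set $q^1\leftarrow(\mathbb T^1_\pi)^mq^1$.

Here $\pi$ always denotes the current policy pair. A subscript $k$ refers to the start of iteration $k$.

This is the tabular form of Algorithms 1 and 2 of Guo et al. (2021), except that we allow the loop length to vary. Player 2 descends, as their text intends. We also define

$$\lambda_K=\min_{k<K}\min_{s,b}\,y_k(b\mid s).$$

## 4. Theoretical Results

We make three assumptions.

**Assumption 4.1** (Completely Mixed Equilibrium). For each state $s$, the matrix game $M_*(s)$ has a unique equilibrium $(x^*(s),y^*(s))$, and both strategies have full support.

We denote the equilibrium logits by $(u^*,v^*)$. For every kernel $P$, the assumption holds on a nonempty open set of rewards. One example is $r(s,a,b)=n\mathbf 1\{a=b\}-1$. Full support is also necessary for tabular policies to converge to the equilibrium while the well-conditioned feature assumption of Guo et al. (2021) holds.

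These games fall outside their zero approximation error assumption. That assumption requires each player's backup, before averaging over the opponent, to be linear in that player's own features. Suppose the stationary distributions charge every state. By induction from the zero function, every Bellman iterate is then linear in the features of either player, and so depends on neither action. All advantages vanish, and every softmax policy pair is an equilibrium. Our results therefore do not contradict their theorem.

**Assumption 4.2** (Initialization and Schedule). The logits $\theta_0$ have a bounded density with bounded support. The initial critics are fixed. The lengths $T_k\in\{1,\dots,T\}$ are deterministic.

The schedule may depend on the game and need not be monotone. We do not cover a deterministic start, such as the uniform policy, or lengths chosen from feedback. With a known start, a schedule can imitate a feedback rule, and feedback on learning rates can stabilize play (Bowling & Veloso, 2002).

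**Assumption 4.3** (Step Size). At least one of the following holds.

- (a) $\beta\ge\sqrt{KT}$.
- (b) $\beta\ge\sqrt K$ and $m=\infty$.
- (c) The kernel $P(\cdot\mid s,a,b)$ does not depend on $(a,b)$, and $\beta>0$ is arbitrary.

The parameters $T=m=1$ and $\beta=\sqrt K$ of Guo et al. (2021) satisfy (a). Every matrix game satisfies (c).

### 4.1. Main Theorems

**Theorem 4.4** (Lower Bound). Under Assumptions 4.1–4.3, for each $\delta\in(0,1)$ there is $c_\delta>0$, independent of $K,T,\beta,m$ and the schedule, such that

$$\Pr\big[\mathcal L(K)<c_\delta KT^{-1/3}\big]\le\delta. \tag{4.1}$$

Moreover, for every $\lambda\in(0,1/2]$,

$$\Pr\Big[\lambda_K\ge\lambda\ \text{ and }\ \mathcal L(K)<\frac{c_\delta K}{\log(1/\lambda)}\Big]\le\delta. \tag{4.2}$$

With one-hot features, the smallest eigenvalue $\lambda_*$ of the on-policy feature covariances is at most $\lambda_K$. Guo et al. (2021) prescribe a batch size proportional to $\lambda_*^{-2}$. By (4.2), along a run with average gap $\epsilon$ this quantity is $e^{\Omega(1/\epsilon)}$, outside an event of probability $\delta$.

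The next theorem shows that neither rate can be improved.

**Theorem 4.5** (Matching Upper Bound). Suppose that Assumptions 4.1, 4.2 and 4.3(c) hold. There are constants $\alpha,\beta_0,C>0$ with the following property. If $\beta\ge\max\{\beta_0,\sqrt K,T^3\}$ and

$$T_k=\min\{T,\lfloor e^{\alpha k/\beta}\rfloor\},$$

then for every $m$, almost surely,

$$\mathcal L(K)\le C\big(\beta+KT^{-1/3}\big),\qquad \lambda_K\ge\exp(-CT^{1/3}).$$

In these games, take $\beta=\sqrt K$ with $K$ large and $T\le K^{1/6}$. The best total gap over all schedules is then $\Theta(KT^{-1/3})$. The exponent does not depend on the numbers of states and actions.

## 5. Proof Sketch

We derive both theorems from five lemmas, which are proved in full in the appendix. The first describes the game when player 1 is near equilibrium and player 2 is arbitrary.

**Lemma 5.1.** Under Assumption 4.1, the block-diagonal map $A=\Pi M_*\Pi$ is invertible on $Z^{\mathcal S}$. For all policies $x,y$,

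$$c\|x-x^*\|\le\ell(x)\le C\|x-x^*\|,$$

$$\|\Pi Q^1-A(y-y^*)\|+\|\Pi Q^2\|\le C\|x-x^*\|.$$

*Proof.* See §A.1. □

Call a run *long* if $K\ge\kappa_0(1+\beta)$, where $\kappa_0\ge8$ is a sufficiently large constant.

**Lemma 5.2.** Under Assumptions 4.1–4.3, in a long run, each $\theta_k$ with $k\le K$ has a density bounded by $C$. In each iteration $k\ge K/4$, the critics used by the actor steps satisfy

$$\|\Pi(q^1-Q^1)\|\le C/\kappa_0,\qquad\|\Pi(q^2-Q^2)\|\le C\eta. \tag{5.1}$$

Here $Q^p$ is evaluated just before the step, and $C$ does not depend on $\kappa_0$.

*Proof.* See §A.2. □

The next lemma shows that two nearby accurate iterates of player 1 confine the logits of both players.

**Lemma 5.3.** Under Assumptions 4.1–4.3, there are constants $\kappa_1\ge1$ and $\epsilon_0\in(0,1/\kappa_1]$ such that the following holds in a long run. Let $0<\epsilon\le\epsilon_0$, let $h=\lceil\kappa_1\epsilon\beta\rceil$, and let $K/4\le k\le K/2$. If $\ell(x_k)\le\epsilon$ and $\ell(x_{k+h})\le\epsilon$, then $\theta_k$ lies in

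$$U=\{\|u-u^*\|\le C\epsilon,\ \ \|v\|\le C(1+T\epsilon^2)\}.$$

*Proof.* See §A.3. □

**Proof of Theorem 4.4.** Consider first a long run, and note that $h\le1+\beta\le K/8$. If $\mathcal L(K)\le\epsilon K/32$, then at most $K/32$ indices have a gap above $\epsilon$. The interval $[K/4,K/2]$ contains at least $K/8$ integers, so at least $K/16$ of them satisfy the hypotheses of Lemma 5.3. Taking expectations and using the density bound, we obtain

$$\Pr[\mathcal L(K)\le\epsilon K/32]\le\frac{16}K\sum_{k<K}\Pr[\theta_k\in U]\le C\operatorname{vol}(U)\le C(\epsilon+T\epsilon^3)^d.$$

Choosing $\epsilon$ to be a small multiple of $T^{-1/3}$ gives (4.1).

If $\lambda_K\ge\lambda$, then $\|v_k\|_\infty\le\log(1/\lambda)$ for all $k<K$. Using this bound on $v$ in the definition of $U$ gives

$$\Pr[\lambda_K\ge\lambda,\ \mathcal L(K)\le\epsilon K/32]\le C\big(\epsilon\log(1/\lambda)\big)^d,$$

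which yields (4.2).

Now suppose $K<\kappa_0(1+\beta)$. By Lemma 5.1, there is $\zeta>0$, depending on $\delta$, such that $\ell(x_0)\ge\zeta$ with probability at least $1-\delta$. The critics are uniformly bounded and $\ell$ is Lipschitz. On this event, $\ell(x_k)\ge\zeta/2$ for all $k\le c\zeta\beta$. Thus

$$\mathcal L(K)\ge\tfrac\zeta2\min\{K,1+\lfloor c\zeta\beta\rfloor\}\ge c'_\delta K,$$

which implies both claims. □

For the upper bound, define

$$f(u)=\sum_s\mathrm{KL}(x^*(s)\,\|\,x(s)),\qquad g(v)=\sum_s\mathrm{KL}(y^*(s)\,\|\,y(s)).$$

These functions are strictly convex, with $\nabla f=x-x^*$ and $\nabla g=y-y^*$. Their derivatives of each positive order are bounded.

Under Assumption 4.3(c), all entries of $M_V(s)-M_*(s)$ are equal. Every critic update therefore gives $\Pi q^1=A\nabla g$ or $\Pi q^2=A^\top\nabla f$. For $k\ge1$, Algorithm 1 becomes

$$\begin{aligned}u_{k+1}&=u_k+\eta A\nabla g(v_k),\\ v_{k+1}&=v_k-\eta A^\top\big[\nabla f(u_k)+(T_k-1)\nabla f(u_{k+1})\big].\end{aligned}\tag{5.2}$$

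Let $w_k=e^{\alpha\eta k}$, and let $k_0$ be the least $k\ge1$ with $w_k\ge T$.

**Lemma 5.4.** Under the conditions of Theorem 4.5, for $k\le k_0$ we have $f(u_k)\le Cw_k^{-2/3}$ and $g(v_k)\le Cw_k^{1/3}$.

*Proof.* See §A.4. □

**Lemma 5.5.** Under the same conditions, for $k_0\le k\le K$ we have $f(u_k)+g(v_k)/T\le CT^{-2/3}$.

*Proof.* See §A.5. □

**Proof of Theorem 4.5.** Lemma 5.1 and Pinsker's inequality give $\ell\le C\sqrt f$. Hence

$$\mathcal L(K)\le C\sum_{k\ge0}w_k^{-1/3}+CKT^{-1/3}\le C(\beta+KT^{-1/3}).$$

The two lemmas also give $g\le CT^{1/3}$ throughout the run. Lemma B.2 converts this into the bound on $\lambda_K$. □

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Arnold, V. I. *Mathematical Methods of Classical Mechanics*. Springer, 1989.

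Attouch, H., Chbani, Z., and Riahi, H. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3. *ESAIM: COCV*, 2019.

Bailey, J. P. and Piliouras, G. Multiplicative weights update in zero-sum games. *EC*, 2018.

Bowling, M. and Veloso, M. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 2002.

Cheung, Y. K. and Piliouras, G. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. *COLT*, 2019.

Daskalakis, C., Foster, D. J., and Golowich, N. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.

Feng, Y., Piliouras, G., and Wang, X. Prediction accuracy of learning in games: Follow-the-regularized-leader meets Heisenberg. *ICML*, 2024.

Flokas, L., Vlatakis-Gkaragkounis, E. V., Lianeas, T., Mertikopoulos, P., and Piliouras, G. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.

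Geng, Y., Chen, X., Barfuss, W., Liu, L., Wang, X., Tang, S., and Fu, F. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.

Guo, H., Fu, Z., Yang, Z., and Wang, Z. Decentralized single-timescale actor critic on zero-sum two-player stochastic games. *ICML*, 2021.

Hirsch, M. W., Pugh, C. C., and Shub, M. *Invariant Manifolds*. Springer, 1977.

Mertikopoulos, P., Papadimitriou, C., and Piliouras, G. Cycles in adversarial regularized learning. *SODA*, 2018.

Pérolat, J., Munos, R., Lespiau, J.-B., et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*, 2021.

Shapley, L. S. Stochastic games. *PNAS*, 1953.

Wibisono, A., Tao, M., and Piliouras, G. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.

## A. Proofs of Lemmas

Let $\psi=\log\det(I-\gamma P^\pi)$. The functions $V^\pi,Q^1,Q^2,\psi$ are smooth on a neighborhood of the compact set of policy pairs. As functions of $\theta$, they are therefore bounded and have bounded derivatives of each order.

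### A.1. Proof of Lemma 5.1

Full support gives $M_*y^*=V^*\mathbf 1$ and $M_*^\top x^*=V^*\mathbf 1$ at each state. Suppose $z\in Z$ and $M_*(s)z=t\mathbf 1$. Multiplying by $x^*(s)^\top$ gives $t=0$. Small perturbations of $y^*(s)$ along $z$ are then optimal, so uniqueness forces $z=0$. Thus $A$ is invertible.

For every $y$, we have $V^{x^*,y}=V^*$. At $x=x^*$, it follows that $\Pi Q^1=A(y-y^*)$ and $\Pi Q^2=0$. Lipschitz continuity in $x$, uniformly in $y$, gives both upper bounds.

For the lower bound, let $W=\min_yV^{x,y}\le V^*$. The Bellman equation of player 2 gives

$$W(s)=\min_b\big(M_W(s)^\top x(s)\big)_b\le V^*(s)+\min_b\big(M_*(s)^\top(x(s)-x^*(s))\big)_b.$$

The last vector has mean zero under the positive distribution $y^*(s)$. Its norm is at least $c\|x(s)-x^*(s)\|$, because $A$ is invertible. Its smallest entry is therefore at most $-c\|x(s)-x^*(s)\|$. □

### A.2. Proof of Lemma 5.2

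For the density bound, it suffices to show that $\theta_0\mapsto\theta_k$ is smooth and injective, with Jacobian determinant at least $c$.

**Case (c).** By (5.2), an iteration $k\ge1$ consists of the map

$$(u,v)\mapsto\big(u+\eta A\nabla g(v),\ v-\eta A^\top\nabla f(u)\big),$$

followed by a shear in $v$ with determinant one. In iteration $0$, the first map is replaced by a translation.

The displayed map has Jacobian determinant $\det(I+\eta^2A\nabla^2g\,A^\top\nabla^2f)$. This is at least one, since a product of two positive semidefinite matrices has nonnegative eigenvalues.

If two points have the same image, their differences satisfy $\Delta u=-\eta A\Delta y$ and $\Delta v=\eta A^\top\Delta x$. Hence $\langle\Delta u,\Delta x\rangle+\langle\Delta v,\Delta y\rangle=0$, and strict convexity of $f$ and $g$ forces the points to coincide.

Finally, the centered critics are exact after each update. For $k\ge1$, the only stale critic is the one used in the first inner step, and it is one actor step old. This gives (5.1).

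**One actor step in cases (a) and (b).** In a long run, (a) implies $\eta T\le1/\kappa_0$, and (b) implies $\eta\le1/\kappa_0$.

Let $F^1=(\Pi Q^1,0)$ and $F^2=(0,-\Pi Q^2)$. Suppose the critic used by player $p$ is a smooth function $Q^p(\theta)+E(\theta)$ of the current logits, with $e=\|E\|_{C^1}\le C$. The actor step $\Phi$ differs from $\mathrm{id}+\eta F^p$ by $O(\eta e)$ in $C^1$. For large $\kappa_0$ we have $\|D\Phi-I\|\le1/2$. So $\Phi$ is a global diffeomorphism and $\|\Phi^{-1}-\mathrm{id}\|_{C^1}\le C\eta$.

Define the *defect* of the step by

$$\mathcal D=\log\det D\Phi(\theta)+\psi(\Phi(\theta))-\psi(\theta).$$

Taylor expansion and Lemma B.1 give

$$\mathcal D=\eta\big(\operatorname{div}F^p+\langle\nabla\psi,F^p\rangle\big)+O(\eta e+\eta^2)=O(\eta e+\eta^2). \tag{A.1}$$

Along a trajectory, the defects sum to $\log\det(\partial\theta_k/\partial\theta_0)+\psi(\theta_k)-\psi(\theta_0)$. Since $\psi$ is bounded, it remains to prove $\sum|\mathcal D|\le C$ and (5.1).

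**Case (a).** We represent both critics inductively as functions $Q^p+E^p$ of the current logits. This is the graph transform of invariant manifold theory (Hirsch et al., 1977). The representation holds initially because the critics are constant.

A critic update replaces $E^p(\theta)$ by $B_\theta E^p(\theta)$, where $B_\theta$ is the linear part of $(\mathbb T^p_\pi)^m$. In the supremum norm, $\|B_\theta\|\le\gamma$ and $\|DB_\theta\|\le Cm\gamma^m\le C$. For $m=\infty$, we have $B_\theta=0$. Define

$$\|E\|_*=\Lambda\sup_\theta\|E(\theta)\|_\infty+\sup_\theta\|DE(\theta)\|_{\infty\to\infty}.$$

For a large constant $\Lambda$, a critic update contracts this norm by the factor $\bar\gamma=(1+\gamma)/2$.

Let $e_0$ bound both initial norms. An actor step replaces each $E^p$ by $(E^p+Q^p)\circ\Phi^{-1}-Q^p$. While both norms are at most $e_0+1$, the chain rule shows that this increases each by at most $C_1\eta$, for a constant $C_1$.

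At most $T+1$ actor steps separate consecutive updates of $q^1$, and at most two separate those of $q^2$. By induction, during iteration $k$ and after $j$ updates of $q^2$,

$$\|E^1\|_*\le\bar\gamma^ke_0+\frac{C_1\eta(T+1)}{1-\bar\gamma},\qquad\|E^2\|_*\le\bar\gamma^je_0+\frac{2C_1\eta}{1-\bar\gamma}. \tag{A.2}$$

For large $\kappa_0$, both bounds are at most $e_0+1$, which closes the induction. Summing (A.1) gives

$$\sum|\mathcal D|\le C(\eta+KT\eta^2)\le C.$$

For $k\ge K/4$, we have $j\ge k$ and $\bar\gamma^k\le C/k\le C/(\kappa_0(1+\beta))$. Thus (A.2) also gives (5.1).

**Case (b).** The first step of each player has $e\le C$. Later steps of player 1 have $e=0$. The first inner step of each later iteration uses a critic that is one actor step old, so $e\le C\eta$. All other inner steps have $e=0$. This proves (5.1).

By (A.1), the steps of player 1 and the first inner steps have total absolute defect at most $C(\eta+K\eta^2)$. There are at most $2K$ of these steps.

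The remaining steps are exact natural policy gradient steps of player 2. Their number is not bounded in terms of $K$, so we use monotone improvement, as in Agarwal et al. (2021). For one such step $y\mapsto y'$, set

$$\xi(s,b)=y(b\mid s)\big(Q^2(s,b)-V^\pi(s)\big),\qquad\sigma_s^2=\operatorname{Var}_{b\sim y(s)}Q^2(s,b),\qquad\sigma^2=\sum_s\sigma_s^2.$$

Then $|\xi(s,b)|\le\sigma_s$, and expanding the exponential gives

$$y'(s)-y(s)=-\eta\xi(s)+O(\eta^2\sigma_s^2). \tag{A.3}$$

Formula (B.1), applied to player 2, gives $\|\partial_vQ^2\|\le C\sigma$. Since $D\Phi$ is block triangular,

$$\log\det D\Phi=\eta\operatorname{div}F^2+O(\eta^2\sigma^2).$$

By (A.3) and smoothness in the policy, $\psi$ changes by $\eta\langle\nabla\psi,F^2\rangle+O(\eta^2\sigma^2)$. Lemma B.1 now gives $|\mathcal D|\le C\eta^2\sigma^2$.

Write $\pi'=(x,y')$. Subtracting the Bellman equations gives

$$V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\big((y'-y)\cdot Q^2\big).$$

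By (A.3), the last factor is at most $-\eta\sigma_s^2/2$ at state $s$. The inverse matrix dominates $I$ entrywise. So the step lowers $\sum_sV^\pi(s)$ by at least $\eta\sigma^2/2$.

This sum of values is bounded, and each of the other $2K$ steps raises it by at most $C\eta$. Hence the exact inner steps satisfy $\sum\eta\sigma^2\le C(1+K\eta)$. Altogether, $\sum|\mathcal D|\le C(\eta+K\eta^2)\le C$. □

### A.3. Proof of Lemma 5.3

In this proof, $C$ does not depend on $\kappa_0$ or $\kappa_1$. Since $x^*$ has full support, Lemma 5.1 gives, for small $\epsilon_0$,

$$\|u_k-u^*\|\le C\epsilon,\qquad\|u_{k+h}-u^*\|\le C\epsilon.$$

Because $(h-1)\eta\le\kappa_1\epsilon$, we also have

$$\|x_i-x^*\|\le C\kappa_1\epsilon\qquad(k\le i<k+h). \tag{A.4}$$

Let $\bar y$ be the average of $y_k,\dots,y_{k+h-1}$. Sum the updates of $u$ over this window. Lemma 5.1, (5.1) and (A.4) give

$$\|A(\bar y-y^*)\|\le\frac{\|u_{k+h}-u_k\|}{\eta h}+C\kappa_1\epsilon+\frac C{\kappa_0}\le C\Big(\frac1{\kappa_1}+\kappa_1\epsilon+\frac1{\kappa_0}\Big).$$

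Choose $\kappa_0$ and $\kappa_1$ large, and then $\epsilon_0$ small. Since $A$ is invertible, $\bar y\ge y^*/2$ entrywise. For each $(s,b)$, some index $i$ in the window thus has $y_i(b\mid s)\ge c$. At that index,

$$\max_{b'}v_i(s,b')-v_i(s,b)\le C. \tag{A.5}$$

If $h=1$, then $i=k$. If $h\ge2$, then $\eta\le\kappa_1\epsilon$. In that case Lemma 5.1, (5.1) and (A.4) show that each inner step between $v_k$ and $v_i$ has length at most $C\eta\kappa_1\epsilon$. There are at most $(h-1)T\le\kappa_1\epsilon T/\eta$ such steps. In both cases,

$$\|v_i-v_k\|\le C\kappa_1^2T\epsilon^2.$$

So (A.5) holds at time $k$ for every $(s,b)$, with right side $C(1+\kappa_1^2T\epsilon^2)$. Since $v_k(s)$ is centered, the lemma follows. □

### A.4. Proof of Lemma 5.4

Translate the logits so that $u^*=v^*=0$. Let $\Delta$ denote the change over one iteration, and put $\chi=\langle\nabla f,A\nabla g\rangle$. Take $\alpha\le1/2$ and $\eta\le1$, so that $T\le w_{k_0}\le2T$. Until we fix $\alpha$, constants do not depend on it.

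**A preliminary bound.** Iteration $0$ has $T_0=1$ and moves the logits by $O(\eta)$. For $1\le k<k_0$, we have $T_k=\lfloor w_k\rfloor$, and (5.2) gives

$$\Delta f=\eta\chi+O(\eta^2),\qquad\Delta g=-\eta T_k\chi+O(\eta^2w_k^2). \tag{A.6}$$

Since $T_k$ is nondecreasing, $f+g/T_k$ grows by at most $C\eta^2w_k$ per iteration. Its total growth is at most $C\eta T/\alpha$. This is at most one if $\beta_0$ is large in terms of $\alpha$, because $\eta T\le\beta^{-2/3}$. Consequently,

$$\mathcal E:=f+\frac{g+1}{w}\le C\qquad(k\le k_0).$$

In particular, $u$ stays in a fixed sublevel set of $f$, where Lemma B.2 applies.

**A corrected energy.** Let $J=\langle A^{-1}u,v\rangle$ and $H=\mathcal E+\alpha J/(3w)$. Lemma B.2 gives $|J|/w\le C\mathcal E^{3/2}$. So $\mathcal E/2\le H\le3\mathcal E/2$ for small $\alpha$. From (5.2),

$$\Delta J=\eta\langle v,\nabla g\rangle-\eta T_k\langle u,\nabla f\rangle+O(\eta^2w).$$

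Both $g$ and $J$ are $O(w)$, and their increments are $O(\eta w)$. Also $1/w_{k+1}=(1-\alpha\eta+O(\eta^2))/w_k$. Together with (A.6), these facts give

$$\frac{\Delta H}\eta=\Big(1-\frac{T_k}w\Big)\chi-\frac\alpha w\Big(g+1+\frac\alpha3J\Big)+\frac\alpha{3w}\big(\langle v,\nabla g\rangle-T_k\langle u,\nabla f\rangle\big)+O(\eta w).$$

Now use $|T_k-w|\le1$, $\eta w^2\le1$ and $\langle v,\nabla g\rangle\le g+C$. We obtain

$$\frac{\Delta H}\eta\le-\frac{2\alpha}3\cdot\frac gw-\frac\alpha3\langle u,\nabla f\rangle+C\alpha^2\mathcal E^{3/2}+\frac Cw. \tag{A.7}$$

**Decay.** We apply (A.7) twice. First use $\langle u,\nabla f\rangle\ge f$. For a sufficiently small $\alpha$, which we now fix,

$$\Delta H\le-\frac{\alpha\eta}6H+\frac{C\eta}w.$$

Thus $w_{k+1}^{1/6}H_{k+1}\le w_k^{1/6}H_k+C\eta w_k^{-5/6}$. For each fixed $a>0$, the sum $\sum_k\eta w_k^{-a}$ is bounded. Hence $H\le Cw^{-1/6}$.

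Next use $\langle u,\nabla f\rangle\ge2f-Cf^{3/2}$ and $|H-\mathcal E|\le CH^{3/2}$. Then (A.7) gives

$$\frac{\Delta H}\eta\le-\frac{2\alpha}3H+CH^{3/2}+\frac Cw\le\Big(-\frac{2\alpha}3+Cw^{-1/12}\Big)H+\frac Cw.$$

Therefore

$$w_{k+1}^{2/3}H_{k+1}\le\exp\big(C\eta w_k^{-1/12}\big)\,w_k^{2/3}H_k+C\eta w_k^{-1/3}.$$

Both error sequences have bounded sums. It follows that $\mathcal E\le2H\le Cw^{-2/3}$, which proves the lemma. □

### A.5. Proof of Lemma 5.5

For $k\ge k_0$, we have $T_k=T$. Define the bounded quantities

$$a_1=\langle A\nabla g,\nabla^2f\,A\nabla g\rangle,\qquad a_2=\langle A^\top\nabla f,\nabla^2g\,A^\top\nabla f\rangle.$$

From (5.2),

$$\Delta v=-\eta TA^\top\nabla f-\eta^2(T-1)A^\top\nabla^2f\,A\nabla g+O(\eta^3T).$$

Taylor expansion then gives

$$\begin{aligned}\Delta f&=\eta\chi+\tfrac12\eta^2a_1+O(\eta^3),\\ \Delta g/T&=-\eta\chi-\eta^2(1-1/T)a_1+\tfrac12\eta^2Ta_2+O(\eta^3T^2),\\ \tfrac12\eta\,\Delta\chi&=\tfrac12\eta^2a_1-\tfrac12\eta^2Ta_2+O(\eta^3T^2).\end{aligned}$$

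Adding these and using $\eta T^3\le1$, we obtain

$$\Delta\big(f+g/T+\eta\chi/2\big)=\eta^2a_1/T+O(\eta^3T^2)\le C\eta^2/T.$$

Since $K\eta^2\le1$ and $|\eta\chi|\le C/T$, the quantity $f+g/T$ grows by at most $C/T$ after time $k_0$. At time $k_0$, it is at most $CT^{-2/3}$ by Lemma 5.4. □

## B. Proofs of Auxiliary Lemmas

The first lemma is the weighted volume identity of Geng et al. (2026, Theorem 1). We include a proof because we need it for each player separately.

**Lemma B.1.** Let $F^1=(\Pi Q^1,0)$ and $F^2=(0,-\Pi Q^2)$. Then $\operatorname{div}F^p+\langle\nabla\psi,F^p\rangle=0$ on $\Theta$ for $p\in\{1,2\}$.

*Proof.* We treat $p=1$. The other case is symmetric, up to a sign common to both terms. Set

$$G=(I-\gamma P^\pi)^{-1},\qquad\xi(s,a)=x(a\mid s)\big(Q^1(s,a)-V^\pi(s)\big),$$

and let $P_y(s'\mid s,a)=\sum_by(b\mid s)P(s'\mid s,a,b)$. Differentiating the Bellman equation gives

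$$\frac{\partial V^\pi(s')}{\partial u(s,a)}=G(s',s)\,\xi(s,a). \tag{B.1}$$

Adding a constant to $u(s)$ does not change $Q^1$. The divergence on $\Theta$ therefore equals the full trace:

$$\operatorname{div}F^1=\sum_{s,a}\frac{\partial Q^1(s,a)}{\partial u(s,a)}=\gamma\sum_{s,a,s'}\xi(s,a)P_y(s'\mid s,a)G(s',s).$$

Along $F^1$, the policy has velocity $\dot x=\xi$. Hence $\dot P^\pi(s,s')=\sum_a\xi(s,a)P_y(s'\mid s,a)$. The divergence thus equals $\gamma\operatorname{tr}(\dot P^\pi G)$, which is $-\dot\psi$ by Jacobi's formula. □

**Lemma B.2.** Under Assumption 4.1, write $\tilde u=u-u^*$ and $\tilde v=v-v^*$. Then

$$\|\tilde v\|+\log\frac1{\min_{s,b}y(b\mid s)}\le C(1+g),\qquad\langle\tilde v,\nabla g\rangle\le g+C,\qquad\langle\tilde u,\nabla f\rangle\ge f.$$

On any fixed sublevel set of $f$, we also have $\|\tilde u\|^2\le Cf$ and $\langle\tilde u,\nabla f\rangle\ge2f-Cf^{3/2}$.

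*Proof.* The first bound follows from

$$g\ge(\min y^*)\log(1/\min y)-|\mathcal S|\log n,\qquad\|v\|_\infty\le\log(1/\min y).$$

Logits equal log-probabilities up to a constant at each state. Hence

$$\langle\tilde v,\nabla g\rangle=g+\sum_s\mathrm{KL}(y(s)\,\|\,y^*(s)).$$

The last sum lies in $[0,C]$ because $y^*$ has full support. This identity and its analogue for $f$ give the next two bounds.

By the analogue of the first bound, the sublevel sets of $f$ are compact. They are convex, and $\nabla^2f$ is positive definite on $Z^{\mathcal S}$, so $\|\tilde u\|^2\le Cf$ on each of them. Finally, Taylor expansion at $u^*$ gives $\langle\tilde u,\nabla f\rangle-2f=O(\|\tilde u\|^3)$. □
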